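# Label Variance Sets the Sharp Limits of Memorization of Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many features a linear classifier needs in order to memorize noisy labels, for the best and for the worst possible features. Suppose that $n$ binary labels are flipped independently with probabilities $q_1,\dots,q_n$, and let $G=\sum_i 2q_i(1-q_i)$. We prove that no features can memorize the labels in dimension below $G$, and that all features in general position do so in dimension above $n-G$. Every value in between is the threshold of some features. These statements hold up to $O(\sqrt G+1)$ dimensions, for arbitrary instance-dependent noise. The ratio $G/n$ is the empirical form of the Cover–Hart nearest-neighbor risk. When the noise level is constant, we also find the exact largest and smallest probability of memorization, which extends Cover's function-counting theorem to biased labels.

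## 1 Introduction

Classifiers with many parameters can fit training labels that are wrong. Liu, Niles-Weed, Razavian and Fernandez-Granda [1] showed that this *memorization* already takes place in a linear model. They resample each label with probability $\Delta$, and prove that $n$ noisy examples in $\mathbb R^p$ are separable with high probability when $p/n>1-\Delta/2$.

Their data are Gaussian, but this part of their proof uses only general position. The noise alone therefore forces memorization in some range of dimensions. We ask what that range is, and in what range the noise alone forbids memorization. Our contributions are as follows.

- In Section 3 we find both ranges for arbitrary independent noise. For the noise of [1], the possible thresholds for $p/n$ fill the interval with endpoints $\frac12\pm\frac12(1-\Delta)^2$.
- In Section 4 we give the underlying inequality, which bounds the probability of any set of labelings in terms of a topological dimension.
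- In Section 5 we compare with earlier bounds and treat multiclass and nonlinear models.

## 2 Related Work

*Counting* gives the complete answer for fair labels. Cover [2] showed that $n$ points in general position have $2\sum_{k<p}\binom{n-1}{k}$ separable labelings, so the threshold is $p/n=1/2$. For flip probability $q<1/2$, counting guarantees memorization when $p/n>1-q$ [1]. The mirror-image argument excludes it when $p/n<q$.

*Random-design* results assume i.i.d. examples. Exact thresholds are known for Gaussian models [3, 4]. For any density, $p/n>1/2$ suffices [5]. In the other direction, Theorem 14 of [6] excludes memorization when $p/n\le q/3$, and Theorem 4 of [7] reaches $q/2$ for Gaussian features.

*Upper bound theorems* identify the moment curve as the maximizer of the face numbers of polytopes [8]. Clarkson and Shor [9] transferred such bounds to levels in arrangements by random sampling (see also [10, 11]). Our exact result for constant noise uses that idea. Face numbers do not record which vertices lie in a face, so they do not suffice for instance-dependent noise.

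*Topological and algebraic methods* supply our other tools. Antipodal complexes of labelings appear in [12, 13]. Anisotropy in characteristic two is due to Papadakis and Petrotou [14], and colored versions of related questions appear in [15, 16]. Adiprasito and Hakavuori [17] showed that a generic stress yields a nonzero van Kampen obstruction. Lemma 5 below is a multigraded version of their argument: the cycle and its evaluation on the moment curve are as in their work. We prove the version we need in full.

What is new here is the probability inequality that we derive from this mechanism, and the sharp thresholds that follow from it.

## 3 Memorization thresholds for arbitrary features

Fix features $x_1,\dots,x_n\in\mathbb R^p$, where $1\le p\le n$. They are in *general position* if every $p$ of them are linearly independent. The observed labels $y_i\in\{\pm1\}$ are independent. Put

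$$\eta_i=\mathbb P(y_i=1),\qquad q_i=\min(\eta_i,1-\eta_i),\qquad G=\sum_{i=1}^n2q_i(1-q_i)=\frac12\sum_{i=1}^n\operatorname{Var}(y_i).$$

The features may be designed with full knowledge of the inputs, the clean labels and the noise rates. They may not depend on the realized noise.

The labels are *separable* if some $\theta$ satisfies $y_i\theta^\top x_i>0$ for all $i$. This is necessary for memorization. It is also sufficient under gradient descent on the cross entropy with a small step size [18, Lemma 1].

**Theorem 1.** *For all $\eta_1,\dots,\eta_n\in[0,1]$, the following hold.*

- ***Memorization fails below $G$:*** *If $p\le G$, then for all features*
$$\mathbb P(\text{separable})\le\exp\Big(-\tfrac12\big(\sqrt G-\sqrt p\big)^2\Big).$$
- ***Memorization is forced above $n-G$:*** *If $p\ge n-G$, then for all features in general position*
$$\mathbb P(\text{not separable})\le\exp\Big(-\tfrac12\big(\sqrt G-\sqrt{n-p}\big)^2\Big).$$
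- ***Every intermediate threshold occurs:*** *For each $\kappa\in[G,n-G]$ there are features in general position, nested as $p$ increases, with the following property. For all $s>0$, the probability of separability is at most $2G/s^2$ if $p\le\kappa-2-s$, and at least $1-2G/s^2$ if $p\ge\kappa+2+s$.*

For an i.i.d. sample with regression function $\eta$, we can condition on the inputs. Then $G/n\to\mathbb E[2\eta(1-\eta)]$, which is the asymptotic risk of the nearest-neighbor rule [19]. This risk is therefore exactly the least number of features per example that allows memorization.

For constant noise we obtain the extremal probabilities themselves.

**Theorem 2.** *Suppose that $q_i=q$ for all $i$. Let $S$ be the number of sign changes in a sequence of $n$ independent signs, each negative with probability $q$. For features in general position,*

$$\mathbb P(S\ge n-p)\ \le\ \mathbb P(\text{separable})\ \le\ \mathbb P(S\le p-1).$$

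*Both bounds are attained. The upper bound holds without general position.*

At $q=1/2$ the two bounds coincide with Cover's formula.

Both theorems are proved in Appendix A. The value $G$ has a simple origin. Sort the examples by $\eta_i$ and use polynomial features. A polynomial needs one root for each sign change, and there are about $G$ sign changes. The difficulty is to show that no features do better, even by coupling examples with different noise levels.

## 4 Methodology

### 4.1 Topological analysis of a set of labelings

Let $O_h=\{u\in\mathbb R^n:h_iu_i\ge0\text{ for all }i\}$ be the orthant of a labeling $h$. For $\mathcal H\subseteq\{\pm1\}^n$, define

$$\Sigma(\mathcal H)=\{u:\|u\|_1=1,\ \ u\in O_h\text{ and }-u\in O_{h'}\text{ for some }h,h'\in\mathcal H\}.$$

A centrally symmetric set *fits in dimension $d$* if it has a continuous odd map to $\mathbb R^d\setminus\{0\}$.

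**Theorem 3.** *If $\Sigma(\mathcal H)$ fits in dimension $d$, where $1\le d\le G$, then*

$$\mathbb P(y\in\mathcal H)\le\exp\Big(-\tfrac12\big(\sqrt G-\sqrt d\big)^2\Big).$$

### 4.2 Random faces

A *complex* $K$ on a finite set $U$ is a family of subsets of $U$, called faces, that is closed under taking subsets. Its *deleted join* is

$$J(K)=\{u\in\mathbb R^U:\|u\|_1=1,\ \{j:u_j>0\}\in K,\ \{j:u_j<0\}\in K\}.$$

Theorem 3 reduces to the following weighted upper bound theorem, proved in Appendix B.

**Lemma 4 (Random faces).** *Suppose that $J(K)$ fits in dimension $d$. Let $F$ contain each $j\in U$ independently with probability $r_j\in(0,1)$. For $t>0$ set*

$$b_j=\log\frac{1-r_je^{-2t}}{1-r_j},\qquad \psi_j=\frac{t\,b_j}{t+b_j}.$$

*Then $\mathbb P(F\in K)\le\exp\big(td-\sum_j\psi_j\big)$.*

As $t\to0$ we have $\psi_j/t\to2r_j/(1+r_j)$. In effect, vertex $j$ uses up this many dimensions, whatever the rates of the other vertices.

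### 4.3 Separating the noise levels

To prove Lemma 4 we take many copies of $K$ and give all copies of a vertex one color. We then need an obstruction that keeps track of colors.

Let $K$ be a complex on $V=V_1\sqcup\dots\sqcup V_m$, and choose integers $0\le k_j\le|V_j|/2$. For each color $j$ take $2k_j$ linear forms

$$\ell_s=\sum_{v\in V_j}a_{sv}X_v,$$

where all the $a_{sv}$ are distinct indeterminates. Let $\mathbb F=\mathbb F_2(a_{sv})$. Let $I_K\subseteq\mathbb F[X_v:v\in V]$ be the ideal generated by the monomials $X^\sigma=\prod_{v\in\sigma}X_v$ with $\sigma\notin K$. The ring

$$B=\mathbb F[X]/\big(I_K+(\ell_s)_s\big)$$

is graded by the vector $e\in\mathbb N^m$ of degrees in the $m$ colors.

**Lemma 5 (Colored vanishing).** *If $J(K)$ fits in dimension $d$, then $B_e=0$ whenever $2\sum_j\min(e_j,k_j)>d$.*

The proof is in Appendix C.

## 5 Results

Table 1 compares Theorem 1 with counting. The source's parameter is $\Delta=2q$.

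| Flip probability $q$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| Excluded below, by counting | 0.10 | 0.20 | 0.30 | 0.40 |
| **Excluded below, sharp** | **0.18** | **0.32** | **0.42** | **0.48** |
| **Forced above, sharp** | **0.82** | **0.68** | **0.58** | **0.52** |
| Forced above, by counting [1] | 0.90 | 0.80 | 0.70 | 0.60 |

*Table 1: Values of $p/n$ that decide memorization for all features in general position.*

The next three propositions are proved in Appendix D. The first shows that the upper threshold does not improve when the clean labels are separable.

**Proposition 6.** *Fix a flip probability $q\in(0,1/2]$, and let $n\to\infty$ with $\limsup p/n<1-2q(1-q)$. There are features in general position for which the clean labels are separable, but the noisy labels are separable with probability $o(1)$.*

Now consider $C$ classes with logits $M_i\theta$, for fixed matrices $M_i\in\mathbb R^{C\times p}$. This covers softmax regression and models built on the Jacobian of a fixed network. A label is fitted if its logit is the unique largest.

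**Proposition 7.** *Suppose that the labels are independent and each is wrong with probability $q\in(0,1)$, with any distribution over the wrong classes. Put $G=2q(1-q)n$.*

1. *If $p\le G$, every such model fits all labels with probability at most $\exp(-\frac12(\sqrt G-\sqrt p)^2)$.*
2. *If $\liminf p/n>2q/(1+q)$, some such model fits all labels with probability $1-o(1)$.*

Both ratios equal $2q-2q^2+O(q^3)$. Memorizing rare errors thus costs two parameters per wrong label, for any number of classes.

Finally, let $\mathcal N_i(\Theta)$ be the real output of an arbitrary model on example $i$, with $\Theta\in\mathbb R^p$.

**Proposition 8.** *Suppose that for every nonempty $I\subseteq[n]$ and $h\in\{\pm1\}^I$, the set $\{\Theta:h_i\mathcal N_i(\Theta)>0\text{ for all }i\in I\}$ is empty or contractible. Then the first bound of Theorem 1 holds for the probability that the model can fit $y$.*

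## 6 Discussion and Future Work

We have shown that one number, half the total variance of the labels, determines the full range of memorization thresholds of binary linear classifiers. The position of particular features within that range is a separate question, answered for Gaussian models in [3, 4].

Two problems remain open. For three or more classes, the bounds of Proposition 7 differ by a factor of $1-q^2$. For unequal noise levels, we know the thresholds but not the exact extremal probabilities.

## References

[1] S. Liu, J. Niles-Weed, N. Razavian, C. Fernandez-Granda. Early-learning regularization prevents memorization of noisy labels. NeurIPS, 2020.

[2] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.

[3] E. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Ann. Statist., 2020.

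[4] Z. Deng, A. Kammoun, C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. Inf. Inference, 2022.

[5] U. Wagner, E. Welzl. A continuous analogue of the upper bound theorem. Discrete Comput. Geom., 2001.

[6] S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. Probab. Theory Related Fields, 2023.

[7] F. Kuchelmeister. On the probability of linear separability through intrinsic volumes. arXiv:2404.12889.

[8] P. McMullen. The maximum numbers of faces of a convex polytope. Mathematika, 1970.

[9] K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. Discrete Comput. Geom., 1989.

[10] U. Wagner. On a geometric generalization of the upper bound theorem. FOCS, 2006.

[11] E. Streltsova, U. Wagner. Linear relations between face numbers of levels in arrangements. arXiv:2504.07752.

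[12] B. Chornomaz, S. Moran, T. Waknine. Spherical dimension. COLT, 2025.

[13] F. Frick, K. Hosseini, A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510.

[14] S. Papadakis, V. Petrotou. The characteristic 2 anisotropicity of simplicial spheres. Preprint, 2020.

[15] G. Kalai, E. Nevo, I. Novik. Bipartite rigidity. arXiv:1312.0209.

[16] R. Oba. Multigraded strong Lefschetz property for balanced simplicial complexes. Preprint, 2024.

[17] K. Adiprasito, J. Hakavuori. Of links and rings. arXiv:2612.37506.

[18] D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[19] T. Cover, P. Hart. Nearest neighbor pattern classification. IEEE Trans. Inform. Theory, 1967.

[20] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

## A Theoretical analysis of the memorization thresholds

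Sections A.2–A.4 prove the three parts of Theorem 1, with Theorem 3 along the way. Section A.5 proves Theorem 2.

### A.1 Notation and setup

Except in Section A.4, we reverse signs in some coordinates so that $\mathbb P(y_i=-1)=q_i$.

We generate $y$ in two stages. First we put each $i$ in a set $T$ independently with probability $1-2q_i$. Then we set $y_i=1$ on $T$ and use independent fair signs elsewhere.

We write $S(h)$ for the number of sign changes of a sequence $h$. For signs $\epsilon_i$, the features

$$x_i=\epsilon_i(1,i,\dots,i^{p-1})\tag{1}$$

are in general position. Counting roots shows that they separate $y$ if and only if $S(\epsilon y)\le p-1$, where the product $\epsilon y$ is entrywise.

### A.2 Memorization fails below $G$

*Proof of Theorem 3.* We show that for every $t>0$,

$$\mathbb P(y\in\mathcal H)\le\exp\Big(td-\frac{t}{1+2t}\,G\Big).\tag{2}$$

The theorem follows on taking $1+2t=\sqrt{G/d}$, the case $d=G$ being trivial. By continuity we may assume $0<q_i<1/2$.

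Let $\mathcal H_T$ consist of the members of $\mathcal H$ that equal $1$ on $T$. Pajor's lemma [20] states that a family of sign vectors shatters at least as many sets of coordinates as it has members. Hence, if $F$ is a uniform random subset of $[n]\setminus T$,

$$\mathbb P(y\in\mathcal H\mid T)=2^{|T|-n}|\mathcal H_T|\le\mathbb P(\mathcal H_T\text{ shatters }F\mid T).$$

Put $U=T\cup F$. Each $i$ lies in $U$ independently with probability $1-q_i$. Given $U$, each of its elements lies in $F$ independently with probability $r_i=q_i/(1-q_i)$. Moreover, $\mathcal H_T$ shatters $F$ exactly when $F$ belongs to the complex

$$K_U=\big\{F\subseteq U:\text{ every }F'\subseteq F\text{ equals }\{i\in U:h_i=-1\}\text{ for some }h\in\mathcal H\big\}.$$

Take $u\in J(K_U)$ and extend it by zeros. Some $h\in\mathcal H$ has the same negative coordinates in $U$ as $u$, so $u\in O_h$. The same reasoning applies to $-u$. Thus $J(K_U)\subseteq\Sigma(\mathcal H)$, and $J(K_U)$ fits in dimension $d$. Applying Lemma 4 and averaging over $U$ gives

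$$\mathbb P(y\in\mathcal H)\le e^{td}\prod_i\big(q_i+(1-q_i)e^{-\psi_i}\big)\le\exp\Big(td-\sum_i(1-q_i)(1-e^{-\psi_i})\Big).\tag{3}$$

Here $b_i=\log\big(1+\frac{q_i}{1-2q_i}(1-e^{-2t})\big)$. For $z>0$, both $1/(1-e^{-z})$ and $1/\log(1+z)$ are at most $1+1/z$. Therefore

$$\frac1{1-e^{-\psi_i}}\le1+\frac1t+\frac1{b_i}\le2+\frac1t+\frac{1-2q_i}{q_i}\Big(1+\frac1{2t}\Big)=\frac{1+2t}{2q_it}.$$

Substituting into (3) gives (2). ∎

Now let $\mathcal H$ be the set of separable labelings. If $\theta$ separates $h$ and $0\ne u\in O_h$, then

$$\theta^\top\sum_iu_ix_i=\sum_i|u_i|\,h_i\theta^\top x_i>0.\tag{4}$$

The odd map $u\mapsto\sum_iu_ix_i$ therefore has no zero on $\Sigma(\mathcal H)$. Theorem 3 with $d=p$ proves the first part of Theorem 1.

### A.3 Memorization is forced above $n-G$

If $p=n$, every labeling is separable, so assume $p<n$. Let $W=\{(\theta^\top x_i)_i:\theta\in\mathbb R^p\}$. Let $x'_1,\dots,x'_n\in\mathbb R^{n-p}$ be the rows of a matrix whose columns form a basis of $W^\perp$. We claim that a labeling $h$ that is not separable for $x$ is separable for $x'$.

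Suppose that some $\theta\ne0$ has $h_i\theta^\top x_i\ge0$ for all $i$. By general position, the $x_i$ orthogonal to $\theta$ are linearly independent. A small perturbation of $\theta$ then separates $h$, a contradiction.

It follows that $W$ misses the compact simplex $\{u\in O_h:\|u\|_1=1\}$. Strict separation gives $v\in W^\perp$ with $h_iv_i>0$ for all $i$, which proves the claim. The first part of Theorem 1, applied to $x'$, now gives the second. ∎

### A.4 Every intermediate threshold occurs

Order the examples so that $\eta_1\le\dots\le\eta_n$. We have

$$\mathbb P(y_i\ne y_{i+1})=\eta_i(1-\eta_i)+\eta_{i+1}(1-\eta_{i+1})+(\eta_{i+1}-\eta_i)^2.$$

Summing gives $\mathbb ES(y)\le G+1$.

For $1\le l\le n$, use the features (1) with $\epsilon_i=(-1)^{\min(i,l)}$. The labels are separable exactly when $p\ge p_l:=1+S(\epsilon y)$. The means satisfy

$$\mathbb Ep_1\le G+2,\qquad \mathbb Ep_n=n-\mathbb ES(y)\ge n-G-1,\qquad|\mathbb Ep_{l+1}-\mathbb Ep_l|\le1.$$

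So $|\mathbb Ep_l-\kappa|\le2$ for some $l$.

Changing one label changes $p_l$ by at most $2$. The Efron–Stein inequality gives $\operatorname{Var}(p_l)\le4\sum_i\eta_i(1-\eta_i)=2G$, and Chebyshev's inequality finishes the proof. ∎

### A.5 Exact bounds for constant noise

*Proof of Theorem 2.* A small perturbation of the features preserves every separable labeling, so we may assume general position. Let $\nu_T$ count the separable labelings that equal $1$ on $T$. Then

$$\mathbb P(\text{separable})=\sum_T(1-2q)^{|T|}q^{n-|T|}\nu_T.$$

By Cover's formula, $\nu_\emptyset$ does not depend on the features.

For $T\ne\emptyset$, consider the open convex cone $\{\theta:\theta^\top x_i>0\text{ for all }i\in T\}$. The hyperplanes $x_i^\perp$ with $i\notin T$ cut it into $\nu_T$ regions. The cone omits the origin. By general position, an intersection of these hyperplanes that meets the cone lies in no further one.

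Adding a hyperplane increases the number of regions by the number of regions induced on that hyperplane. By induction, $\nu_T$ equals the number of sets $F\subseteq[n]\setminus T$ for which $\bigcap_{i\in F}x_i^\perp$ meets the cone. Grouping terms by $U=T\cup F$ gives

$$\mathbb P(\text{separable})=q^n\nu_\emptyset+\sum_U\sum_{k<|U|}(1-2q)^{|U|-k}q^{n-|U|+k}f_k(U).$$

Here $f_k(U)$ counts the $k$-sets $F\subset U$ for which some linear functional vanishes on the features in $F$ and is positive on those in $U\setminus F$.

We claim that the features (1) with $\epsilon\equiv1$ maximize every $f_k(U)$. This is immediate if $|U|\le p$ or $p=1$. Otherwise, suppose that some $F$ is counted. Perturbing its functional makes it positive on all of $U$. After positive rescaling, the features in $U$ lie in an affine hyperplane. Their convex hull is a simplicial $(p-1)$-polytope with at most $|U|$ vertices, and $f_k(U)$ counts its faces with $k$ vertices. The upper bound theorem [8] states that the hull of $|U|$ points on the moment curve maximizes all these numbers. This proves the claim.

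For these features the probability of separability is $\mathbb P(S\le p-1)$, which gives the upper bound. Applying it to the features $x'$ of Section A.3 gives $\mathbb P(\text{not separable})\le\mathbb P(S\le n-p-1)$. Equality holds for (1) with $\epsilon_i=(-1)^i$, because then $S(\epsilon y)=n-1-S(y)$. ∎

## B Proof of Lemma 4

Let $K_N$ be the complex on $U\times[N]$ whose faces restrict to a face of $K$ in each of the $N$ copies of $U$. Let $g:J(K)\to\mathbb R^d\setminus\{0\}$ be continuous and odd. Extend $g$ positively homogeneously, with $g(0)=0$, and apply it to each copy. This shows that $J(K_N)$ fits in dimension $Nd$.

Use the color classes $V_j=\{j\}\times[N]$ and set $k_j=\lfloor N\psi_j/(2t)\rfloor$. Since $\psi_j<t$, we have $2k_j<N$. Form the ring $B$ of Section 4.3 for $K_N$, and let $R=\mathbb F[X]/I_{K_N}$. Write $H_R(r)=\sum_e\dim(R_e)\prod_jr_j^{e_j}$, and define $H_B$ likewise.

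The monomials supported on faces form a basis of $R$, so

$$H_R(r)=\Big(\sum_{\sigma\in K}\prod_{j\in\sigma}\frac{r_j}{1-r_j}\Big)^N=\mathbb P(F\in K)^N\prod_j(1-r_j)^{-N}.$$

Lift a homogeneous basis of $B$ to $R$. By induction on degree, its products with monomials in the $\ell_s$ span $R$. Hence $H_R(r)\le H_B(r)\prod_j(1-r_j)^{-2k_j}$, that is,

$$\mathbb P(F\in K)^N\le H_B(r)\prod_j(1-r_j)^{N-2k_j}.\tag{5}$$

The $\ell_s$ are linearly independent, so $B$ is a quotient of a polynomial ring with $N-2k_j$ variables of color $j$. Give each such variable an independent random exponent, equal to $l\ge0$ with probability $(1-r_j)r_j^l$. Let $E_j$ be the total exponent in color $j$. The contribution of degree $e$ to the right side of (5) is at most $\mathbb P(E=e)$. Lemma 5 and Markov's inequality give

$$\mathbb P(F\in K)^N\le\mathbb P\Big(2\sum_j\min(E_j,k_j)\le Nd\Big)\le e^{tNd}\prod_j\big(e^{-2tk_j}+\mathbb Ee^{-2tE_j}\big).$$

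By the choice of $k_j$, we have $e^{-2tk_j}\le e^{2t}e^{-N\psi_j}$ and

$$\mathbb Ee^{-2tE_j}=e^{-b_j(N-2k_j)}\le e^{-Nb_j(1-\psi_j/t)}=e^{-N\psi_j}.$$

Therefore

$$\mathbb P(F\in K)^N\le(1+e^{2t})^{|U|}\exp\Big(Ntd-N\sum_j\psi_j\Big).$$

Take $N$th roots and let $N\to\infty$. ∎

## C Proof of Lemma 5

Replace each $k_j$ by $\min(e_j,k_j)$ and discard the surplus forms, keeping the same field. This only enlarges $B$. Every monomial of degree $e$ is now a multiple of one of degree $k$. It is therefore enough to prove $B_k=0$ when $D:=2\sum_jk_j>d$.

Index the forms by $[D]$. Let $a$ be their $D\times V$ coefficient matrix, with zeros where the colors do not match, and let $a_Y$ be its submatrix on the columns $Y$. A set has *type* $k$ if it has $k_j$ elements of color $j$ for every $j$.

Let $\Phi$ be the space of linear functionals on $\mathbb F[X]_k$ that vanish on the ideal $(\ell_s)_s$ in that degree. We must show that any $\phi\in\Phi$ vanishing on $(I_K)_k$ is zero.

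Let $Z\subseteq\mathbb F^V$ be the common kernel of the $\ell_s$. As $\mathbb F$ is infinite, a polynomial vanishes on $Z$ exactly when it lies in $(\ell_s)_s$. By duality, the evaluations $\mathrm{ev}_z$ with $z\in Z$ span $\Phi$.

**Step 1: a cycle.** For disjoint $\sigma,\tau\subseteq V$, let $[\sigma,\tau]$ be the face of the $\ell_1$ unit sphere of $\mathbb R^V$ with positive support $\sigma$ and negative support $\tau$. For $\phi,\phi'\in\Phi$, define a $(D-1)$-chain with coefficients in $\mathbb F$ by

$$c(\phi,\phi')=\sum_{\substack{\sigma,\tau\text{ disjoint}\\ \text{both of type }k}}\phi(X^\sigma)\,\phi'(X^\tau)\det(a_{\sigma\cup\tau})\,[\sigma,\tau].$$

In characteristic two, no orientations or column orders are needed.

Let $\rho$ be a set of type $k$ with one element of color $j$ removed. The coefficient of $[\rho,\tau]$ in the boundary of this chain is

$$\phi'(X^\tau)\ \phi\Big(X^\rho\sum_{v\in V_j}\det(a_\rho,a_v,a_\tau)X_v\Big),$$

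since terms with a repeated column vanish. Expanding along the column $a_v$ shows that the inner sum is a linear combination of the $\ell_s$. The coefficient is therefore zero. The same argument applies with the two supports exchanged, so $c(\phi,\phi')$ is a cycle.

**Step 2: an additive quadratic form.** Let $\pi$ be the map from the sphere to its antipodal quotient $\mathbb{RP}^{|V|-1}$. The cycle $c(\phi,\phi)$ is antipodally invariant. Keeping one term from each antipodal pair gives a cellular chain $\bar c(\phi)$ in the quotient. It is a cycle, because sending each cell to the sum of its two lifts is an injective chain map.

Let $\omega$ generate $H^1(\mathbb{RP}^{|V|-1};\mathbb F_2)$, and put

$$Q(\phi)=\langle\omega^{D-1},\bar c(\phi)\rangle\in\mathbb F.$$

Comparing coefficients gives $\bar c(\phi+\phi')=\bar c(\phi)+\bar c(\phi')+\pi_*c(\phi,\phi')$. The last term pairs to zero with $\omega^{D-1}$, because $\pi^*\omega=0$ and $D\ge2$. Hence

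$$Q(\phi+\phi')=Q(\phi)+Q(\phi'),\qquad Q(\lambda\phi)=\lambda^2Q(\phi).\tag{6}$$

**Step 3: computing $Q$.** Number $V$ by consecutive integers, one color after another. Consider the real subspace

$$L=\Big\{u:\sum_vu_vv^l=0\text{ for }0\le l\le D-2\Big\}.$$

Its projectivization is Poincaré dual to $\omega^{D-1}$. By the Vandermonde determinant, $L$ misses all faces with fewer than $D$ vertices. For each $D$-set $Y$, it meets $\mathbb R^Y$ transversally in a line with alternating signs.

Thus $Q(\phi)$ is the sum, over $D$-sets $Y$, of the coefficient in $\bar c(\phi)$ of the cell that splits $Y$ into its odd and even positions. If $Y$ has type $2k$, both halves have type $k$. For any other $Y$, both this coefficient and $\det a_Y$ vanish.

For $f:[D]\to V$ write $a_f=\prod_sa_{s,f(s)}$ and $z_f=\prod_sz_{f(s)}$. We obtain

$$Q(\mathrm{ev}_z)=\sum_{|Y|=D}\det(a_Y)\prod_{v\in Y}z_v=\sum_{f\text{ injective}}a_fz_f.$$

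For a permutation $\iota$ of $[D]$ with $\iota^2=\mathrm{id}$, let $\Gamma(\iota)=\sum_{f:\,f\circ\iota=f}a_fz_f$. If $\iota$ fixes $s$, then $\Gamma(\iota)$ has the factor $\ell_s(z)=0$. The sum of $\Gamma(\iota)$ over all such $\iota$ therefore equals the sum over those without fixed points. We count, modulo two, how often each $f$ occurs in these two sums.

- On a fiber of $f$ of size $l$, the number of solutions of $\iota^2=\mathrm{id}$ has the parity of $l!$, since the other permutations pair off with their inverses. So $f$ survives in the first sum exactly when it is injective.
- The number of solutions without fixed points is $0$ for odd $l$, and is the odd number $(l-1)!!$ for even $l$. So $f$ survives in the second sum exactly when all its fibers are even.

Let $\mathcal E$ be the set of $f$ with even fibers and $a_f\ne0$. For $f\in\mathcal E$, write $\prod_sX_{f(s)}=m_f^2$, where $m_f$ is a monomial of degree $k$. We have proved that

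$$Q(\phi)=\sum_{f\in\mathcal E}a_f\,\phi(m_f)^2\tag{7}$$

for $\phi=\mathrm{ev}_z$. Both sides obey (6), so (7) holds on all of $\Phi$.

**Step 4: conclusion.** Suppose that $\phi$ vanishes on $(I_K)_k$. Then $\bar c(\phi)$ is supported on $\pi(J(K))$. The odd map on $J(K)$ induces a map $\pi(J(K))\to\mathbb{RP}^{d-1}$, and the restriction of $\omega$ is pulled back along it. So $\omega^d$ vanishes on $\pi(J(K))$. Since $D-1\ge d$, we get $Q(\phi)=0$.

The $a_f$ in (7) are distinct squarefree monomials in the indeterminates. Clearing denominators and comparing the parities of exponents shows that they are linearly independent over the subfield of squares. Hence $\phi(m_f)=0$ for all $f\in\mathcal E$. Every monomial of degree $k$ equals some $m_f$, so $\phi=0$. ∎

## D Proofs for Section 5

### D.1 Separable clean labels

*Proof of Proposition 6.* After reversing signs, all clean labels equal $1$. Let $\mathcal P\subseteq\mathbb R^n$ consist of the value vectors at $1,\dots,n$ of polynomials of degree at most $n-p$. Put $k=\lceil\sqrt n\rceil$, and let $w$ be a generic positive vector very close to the indicator of $[k]$.

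Take as features the rows of the matrix whose columns are $w$ and a basis of $\mathcal P^\perp$. A basis matrix of $\mathcal P$ has nonzero maximal minors, and hence so does one of $\mathcal P^\perp$. Genericity of $w$ then gives general position. The column $w$ separates the clean labels.

With probability $1-o(1)$, the sequence $y$ takes both signs on $[k]$ and satisfies $S(y)+2k\le n-p$. For each such $y$, choose a polynomial $P_0$ of degree $S(y)$ with signs $y$, and set

$$P_i(z)=P_0(z)\prod_{j\in[k]\setminus\{i\}}(z-j)^2,\qquad i\in[k].$$

The value vector of $P_i$ lies in $\mathcal P\cap O_y$. Its inner product with $w$ has sign $y_i$ if $w$ is close enough to the indicator. There are finitely many pairs $(y,i)$, so one $w$ works for all of them.

A positive combination of two of these vectors is a nonzero $u\in\mathcal P\cap O_y$ orthogonal to $w$. Then $\sum_iu_ix_i=0$, and (4) shows that $y$ is not separable. ∎

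### D.2 Multiclass models

*Proof of Proposition 7.* For each example, first draw a candidate wrong class, and then use it as the label with probability $q$. Condition on the candidates. Let $x_i$ be the row of $M_i$ for the clean class minus the row for the candidate. Fitting the labels makes the resulting binary problem separable, so Theorem 1 gives part 1.

For part 2, number the classes of each example $0,\dots,C-1$, with $0$ the clean class. The parameters are a scalar $\beta$ and a polynomial $P$ of degree at most $p-2$. Give class $c$ of example $i$ the logit $-cP(i)-\beta c^2/2$. When $\beta=1$, class $0$ wins if $P(i)\ge0$, and class $c$ wins if $P(i)=-c$.

Split the wrongly labeled indices into maximal runs of consecutive integers. Let $P_0$ be monic with a root at each such index, doubling one root in each run of odd length. Then $P_0$ is positive at all correctly labeled indices. Let $P_1$ be the polynomial of least degree that takes the value $-c$ at each index with wrong label $c$. For large $\lambda$, the polynomial $P_1+\lambda P_0$ fits every label.

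Its degree is twice the number of wrong labels in odd positions within their runs. By the law of large numbers, the degree divided by $n$ tends to

$$2(1-q)(q+q^3+\cdots)=\frac{2q}{1+q}.\qquad∎$$

### D.3 Nonlinear models

*Proof of Proposition 8.* Let $\mathcal H$ be the set of labelings that the model can fit. The set $\Sigma(\mathcal H)$ is a union of faces of the $\ell_1$ sphere. Each nonempty face $\sigma$ is a partial labeling whose solution set $\Omega_\sigma\subseteq\mathbb R^p$ is nonempty, and hence contractible.

To the simplex $\sigma_0\subset\dots\subset\sigma_l$ of the barycentric subdivision, assign the set $\Omega_{\sigma_0}$. Its subsimplices are assigned subsets of $\Omega_{\sigma_0}$. Extending over one skeleton at a time, we obtain a continuous map $g:\Sigma(\mathcal H)\to\mathbb R^p$ that sends each simplex into its assigned set.

Opposite partial labelings have disjoint solution sets. The odd map $u\mapsto g(u)-g(-u)$ therefore has no zero, and Theorem 3 applies with $d=p$. ∎
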